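# Computing Tipping Points in Generalized Interdependent Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A security game with two stable equilibria must have a third, a *tipping point*. We determine how hard it is to find one in the linear form of generalized interdependent-security (α-IDS) games. This form is exact when each agent exposes all of its neighbors equally, and is the small-transfer limit otherwise. Our main result applies beyond games: given two regular local minima of a box-constrained quadratic program, finding a third exact KKT point is PPAD-complete. Thus this case of the mountain pass theorem is as hard as Brouwer's theorem, although finding one KKT point is only CLS-complete. It follows that tipping is PPAD-complete in a class of undirected games, with both strategic complements (SC) and strategic substitutes (SS), where finding one equilibrium is in CLS. In SC games with symmetric transfers, which are both supermodular and potential games, finding a third equilibrium given two strict ones is CLS-complete, and finding a fifth given four regular ones is PPAD-complete. In directed SC games the third is already PPAD-complete, even if each agent is exposed to all but eight of the others. All hardness results for games extend to the original α-IDS model.

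## 1 Introduction

In *interdependent security (IDS) games* [2], each agent decides whether to pay for protection against a loss that can also reach it through unprotected neighbors. Chan and Ortiz [1] study *α-IDS games*, where protection also blocks part of this transferred risk. Their agents are either followers (*SC players*) or free riders (*SS players*).

Suppose that you run one of several hospitals sharing a records network. If all the others patch their systems, patching yours makes you safe and is worth the cost. If none of them does, you will probably be infected anyway, so you save the money. Both outcomes sustain themselves, and a regulator would like to know where one gives way to the other. Such *tipping* is a central theme of the IDS literature [2, 3]. Index theory guarantees a third Nash equilibrium (NE), but gives no efficient way to find it.

Kearns and Ortiz [4] and Chan and Ortiz [1] compute one NE of any SC game in polynomial time, and all NE when transfers are uniform. For general transfers they show that extending a partial assignment to a pure NE is NP-complete. That leaves open the cost of finding the further equilibria that are *certain to exist*. Table 1 summarizes our answers.

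Table 1: Complexity of linear α-IDS games

| Game type | One NE | A further NE |
|:--|:--|:--|
| SC, uniform transfers | P | all NE in P [1, 4] |
| SC, symmetric transfers | P | third: **CLS-complete**; fifth: **PPAD-complete** |
| SC, directed, nearly complete graph | P | third: **PPAD-complete** |
| SC+SS, symmetric, no two SC players adjacent | in CLS [8] | third: **PPAD-complete** |

The closest work concerns critical points. Finding one Karush–Kuhn–Tucker (KKT) point of a box-constrained quadratic program is complete for CLS = PPAD ∩ PLS [6, 7]. PPAD-hardness is known for min-max problems with quadratic objectives [9], and in two variables when only the gradient is supplied [10]. Finding a positive-index equilibrium of a nondegenerate bimatrix game is PPADS-complete [11]. Our contributions are the following.

- Given two regular minima of an explicit quadratic on a box, finding a third KKT point is PPAD-complete. Such a point exists by the mountain pass principle [5]. The problem involves only minimization, yet it does not reduce to local search unless PPAD ⊆ PLS.
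- We embed quadratic programs in SC+SS games and in symmetric SC games, accounting for every equilibrium.
- We show that symmetry and complementarity together put tipping in CLS, while complementarity alone does not, unless PPAD = CLS.

We borrow several ideas. Simulating backpropagation by a quadratic program is due to Fearnley et al. [7]. The squaring network and interpolation by residue classes follow Yarotsky [15]. Turning a counting contradiction into a connectivity contradiction recalls the Hex tautologies [16]. The embeddings in SC games are in the spirit of Smale's construction for monotone dynamics [17].

## 2 α-IDS games: preliminaries, model definition, and solution concepts

Player $i$ invests with probability $x_i$. It has direct risk $p_i$, cost-to-loss ratio $R_i$, and probability $\alpha_i$ that investment fails against transferred risk. The transfer probability from $j$ to $i$ is $q_{ji}$. Put
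$$s_i(x)=\prod_{j\ne i}\bigl(1-(1-x_j)q_{ji}\bigr),\qquad \Delta_i=1-\frac{R_i-p_i}{1-p_i-\alpha_i}.$$
We assume $0<\Delta_i<1$. An SC player ($\alpha_i>1-p_i$) invests if $s_i>\Delta_i$ and does not if $s_i<\Delta_i$. An SS player ($\alpha_i<1-p_i$) does the opposite [1].

**Linear form.** A *linear α-IDS game* has a nonnegative matrix $W$ with zero diagonal and positive vectors $w,\theta$, all rational and written in binary. Player $i$ chooses an exposure $y_i\in[0,w_i]$, where $0$ means full investment. Let $g=Wy-\theta$. At an NE, an SC player has $y_i=w_i$ if $g_i>0$ and $y_i=0$ if $g_i<0$. An SS player does the opposite. The game is *symmetric* if $W$ is.

Call transfers *indiscriminate* if $q_{ji}\in\{0,\delta_j\}$ with $\delta_j<1$. Then the substitution
$$y_j=-\ln\bigl(1-(1-x_j)\delta_j\bigr),\qquad \theta_i=-\ln\Delta_i$$
gives exactly the linear form, with $W$ a 0/1 matrix. The uniform transfers of [1] are the case of the complete graph.

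**Solutions and index.** Given a matrix $M$ and a vector $c$, a point $y\in\prod_i[0,w_i]$ is an *$\varepsilon$-solution* if
$$(My+c)_i>\varepsilon\Rightarrow y_i=0,\qquad (My+c)_i<-\varepsilon\Rightarrow y_i=w_i.$$
It is a *solution* if this holds with $\varepsilon=0$. The NE of a linear game are the solutions for which $(My+c)_i$ is $g_i$ for SS players and $-g_i$ for SC players. Replacing $My+c$ by $\nabla f(y)$ defines the *($\varepsilon$-)KKT points* of a function $f$. A *box QP* is a rational quadratic function on a box.

The *partition* $(I,P,N)$ of $y$ lists the coordinates that are zero, interior, and maximal.

**Definition** A solution is *regular* if $M_{PP}$ is nonsingular and $(My+c)_i\ne0$ for all $i\notin P$. Its *index* is the sign of $\det M_{PP}$, taken to be $+1$ if $P=\emptyset$. A *regular minimum* of a box QP is a regular KKT point with $M_{PP}$ positive definite.

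In particular, a strict pure-strategy NE (PSNE) is regular with index $+1$. Appendix A proves the next three facts.

**Lemma 1 (Rounding Lemma)** *For some $\varepsilon=2^{-\mathrm{poly}}$, the partition of any $\varepsilon$-solution yields a solution in polynomial time. If that solution is regular, it has the given partition.*

**Proposition 1** *Given a list of distinct regular solutions whose indices do not sum to $1$, another solution exists, and finding one is in PPAD.*

**Proposition 2** *From a linear game one can construct in polynomial time an α-IDS game, with rational parameters and the same graph and player types, such that:*

1. *the partition of every NE is that of an $\varepsilon$-solution of the linear game, for the $\varepsilon$ of Lemma 1;*
2. *each regular NE of the linear game shares its partition with exactly one NE.*

*The transfers can be taken symmetric if $W$ is symmetric, or indiscriminate if $W$ is a 0/1 matrix. All SC players have $\alpha_i=1$.*

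Hence our hardness results hold in the original model, even if only the partition of a new NE is requested. We claim the upper bounds for the linear form only.

## 3 Computational results for α-IDS games

We first treat critical points, and then apply the results to SC+SS games and SC games.

### 3.1 Finding a third critical point

Call a $C^1$ function on a box of fixed dimension *tame* if it is piecewise polynomial on each cell of a mesh of side $2^{-\mathrm{poly}}$. We require that the pieces on a cell, and the inequalities delimiting them, be boundedly many polynomials of bounded degree, computable in polynomial time from the cell. A vertex of the box is *sharp* if all inward partial derivatives there are positive.

The PPAD-complete problem End-of-Line gives circuits for a directed graph with in- and out-degrees at most one, together with a source. It asks for a sink or another source.

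**Theorem 1** *From an End-of-Line instance one can construct in polynomial time a tame function $F$ on a box in $\mathbb R^7$, with two sharp vertices, such that every other KKT point of $F$ yields a solution in polynomial time.*

The picture is a wall between two chambers, pierced by many tunnels. One tunnel joins the chambers, and each of the others is a dead end. We rearrange the tunnels continuously until all are dead ends, and then retract them. This separates the chambers without ever pinching a passage, which is impossible. But the rearrangement can go wrong only at a solution of the instance.

**Proof**

**A permutation.** Take two copies $(v,0),(v,1)$ of each vertex, and let $\chi$ be the second coordinate. Let $\pi$ move $(v,0)$ to the 0-copy of the successor of $v$, and $(v,1)$ to the 1-copy of its predecessor. At a sink put $\pi(v,0)=(v,1)$, and at a source put $\pi(v,1)=(v,0)$. Copies of isolated vertices are fixed.

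Then $\pi$ is a permutation, and $\pi^{\pm1}$ are efficiently computable. Number its elements $0,\dots,K-1$, with the 1-copy of the given source numbered $0$. Thus $\chi(0)=1$ and $\chi(\pi(0))=0$. Call $k$ a *crossing* if $\chi(k)\ne\chi(\pi(k))$. It suffices to find a nonzero crossing.

**A labeled grid.** Consider the integer grid $-2\le s\le K$, $-2\le t\le K+2$. Write $[\cdot]$ for an indicator and $\chi_s(k)=\chi(k)[k\ge s]$. Give the edge $(s,t)\to(s,t+1)$ the exponent
$$m(s,t)=\begin{cases}[t=0],&s<0,\\ \chi_s(t)-\chi_s(\pi(t)),&s\ge0,\ 0\le t<K,\\ 0,&\text{otherwise.}\end{cases}$$
Give the edge $(s,t)\to(s+1,t)$ the exponent $n(s,t)=0$ if $s<0$, and otherwise
$$n(s,t)=\chi(s)\bigl([\pi^{-1}(s)<t]-[s<t]\bigr).$$
The unit square with least corner $(s,t)$ is *flat* if
$$m(s+1,t)-m(s,t)=n(s,t+1)-n(s,t).$$
For $s\ge0$ both sides equal $\chi(s)\bigl([t=\pi^{-1}(s)]-[t=s]\bigr)$. For $s=-2$ both vanish. For $s=-1$ they differ exactly when $t$ is a nonzero crossing.

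**Sheets.** A *sheet* over a flat square labels its corners by elements of $\{0,\dots,K-1\}$, with $\ell(\text{head})=\pi^{e}(\ell(\text{tail}))$ on each edge of exponent $e$. By flatness, any label at one corner extends to exactly one sheet.

Let $\rho(x)=\max(0,x)^2$ and
$$S(x)=2\rho(x)-4\rho(x-\tfrac12)+2\rho(x-1).$$
This $C^1$ function is $0$ for $x\le0$ and $1$ for $x\ge1$. It has positive derivative in between, and $S(x)+S(1-x)=1$. So the functions
$$\varphi_\nu(s,t)=S(1-|s-\nu_1|)\,S(1-|t-\nu_2|),$$
indexed by grid vertices $\nu$, sum to one. Index the unit vectors of $\mathbb R^4$ by parity classes, and place a sheet at
$$c(s,t)=4\sum_{\nu}\varphi_\nu(s,t)\,\ell(\nu)\,e_{\nu\bmod 2}\in[0,4K]^4,$$
summing over the four corners.

Sheets over adjacent flat squares join in a $C^1$ manner. Distinct sheets stay at distance at least $1$, because they differ at every corner and some corner has weight at least $1/4$. The bump $\beta(z)=1-S(9|z|^2)$ vanishes for $|z|\ge1/3$, so bumps centered on distinct sheets have disjoint supports.

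Let $\zeta=1-\sum\varphi_\nu$, summing over the vertices that are corners of non-flat squares. It vanishes, with its gradient, on those squares. It equals $1$ on the rows $s=-2$ and $s=K$.

**Tunnels.** Give each sheet a default *amplitude* $A(t)$, equal to $1$ for $0\le t\le K$. For $t\le0$ and for $t\ge K$ all exponents vanish, so a sheet there has a single label $\ell$.

- For $t\le0$, let $A=1$ if $\chi(\ell)=1$, and $A=S(t+1)$ otherwise.
- For $t\ge K$, let $A=1$ if $\chi(\ell)=0$, and $A=S(K+1-t)$ otherwise.

The wall is $\kappa(t)=S(t+2)S(K+2-t)$. For $z\in[0,4K]^4$, the wall with tunnels is
$$\kappa(t)\Bigl(1-\zeta(s,t)\sum_{\text{sheets}}A(t)\,\beta\bigl(z-c(s,t)\bigr)\Bigr),\tag{1}$$
where the sum is omitted over non-flat squares. This is $C^1$ and takes values in $[0,1]$.

Along the row $s=-2$ the sheets form strands: strand $k$ has label $k$ for $t\le0$ and $\pi(k)$ for $t\ge1$. Strand $0$ has amplitude $1$ throughout; call its position $c_0(t)$. Along the row $s=K$, strand $k$ has label $k$ throughout.

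Call a strand a *dead end* if it lies in row $K$, or lies in row $-2$ and $k$ is not a crossing. For a dead end and $\lambda\in[0,1]$, define
$$A^\lambda(t)=\begin{cases}S\bigl(\lambda(K+3)-2-t\bigr),&\chi(k)=1,\\ S\bigl(\lambda(K+3)-K-2+t\bigr),&\chi(k)=0.\end{cases}$$
Then $A^0=0$, and $A^1$ is the default amplitude.

**The deformation.** We define $V(u,t,z)\ge0$ for $u\in[0,5]$. In stage $j$, that is, for $u\in[j,j+1]$, put $\lambda=S(u-j)$.

- *Stage 0.* $V=\kappa(t)\,S\bigl(9\lambda|z-c_0(t)|^2\bigr)$.
- *Stage 1.* Use (1) with $s=-2$. Strand $0$ has amplitude $1$, dead ends have $A^\lambda$, and the remaining strands have $\lambda$ times their default amplitude.
- *Stage 2.* Use (1) with $s=-2+\lambda(K+2)$ and default amplitudes.
- *Stage 3.* Use (1) with $s=K$ and amplitudes $A^{1-\lambda}$.
- *Stage 4.* $V=\kappa(t)+\lambda\bigl((t+2)(K+2-t)+\sum_i z_i\bigr)$.

Consecutive formulas agree at integer $u$, where $d\lambda/du=0$. So $V$ is $C^1$. Also $V(0,\cdot,\cdot)=0$.

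**Claim.** *Any KKT point $(t,z)$ of $V(u,\cdot,\cdot)$ with $0<V<1$ yields a nonzero crossing.*

First suppose that $V$ and $\kappa$ have the same value and gradient at the point. Then $0<\kappa<1$, so $t$ is interior and $\kappa'(t)\ne0$. This contradicts the KKT condition. We call this the *bare wall* case.

In stage 0, if the second factor equals $1$, we are in the bare wall case. Otherwise it lies in $(0,1)$, and moving $z$ toward $c_0(t)$ is a feasible descent direction.

Consider stages 1–3. If $\zeta<1$, a non-flat square lies within distance $2$ of $(s,t)$ and gives a nonzero crossing. So assume $\zeta=1$, in which case $\nabla\zeta=0$.

If all terms $A\beta$ vanish, their gradients vanish too, and we are in the bare wall case. Otherwise exactly one term is positive. If we are in stage 1 and its strand is a nonzero crossing, we output that crossing. If $z\ne c$, moving $z$ toward $c$ is a feasible descent direction.

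There remains $z=c$. Here $\beta=1$ and $\nabla\beta=0$. Since $0<V<1$, we have $\kappa>0$ and $0<A<1$. Thus $t$ is interior, and
$$\partial_tV=\kappa'(1-A)-\kappa A'.$$
For each amplitude still under consideration, $0<A<1$ implies one of two things. Either $A'<0$ and $t<K+1$, where $\kappa'\ge0$; or $A'>0$ and $t>-1$, where $\kappa'\le0$. In both cases $\partial_tV\ne0$, a contradiction.

In stage 4, $\lambda=0$ is the bare wall case. If $\lambda>0$, then $z=0$ and $\partial_tV$ has the sign of $K-2t$. So either $t$ is an endpoint and $V=0$, or $t=K/2$ and $V>1$. This proves the claim.

**The function.** Add a variable $r\in[0,1]$ and put
$$F=r\bigl(V-\tfrac12\bigr)+\frac{u(1-2r)}{40}.$$
Then
$$\partial_rF=V-\frac12-\frac u{20},\qquad \partial_uF=r\,\partial_uV+\frac{1-2r}{40}.$$

Consider a KKT point. If $r=0$, then $\partial_uF>0$, so $u=0$ and $V=0$. But then $\partial_rF<0$, contradicting $r=0$.

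So $r>0$. Hence $(t,z)$ is a KKT point of $V(u,\cdot,\cdot)$, and $\partial_rF\le0$ gives $V\le3/4$. By the claim we obtain a nonzero crossing unless $V=0$.

If $V=0$, then $\partial_rF<0$, so $r=1$. Also $\partial_uV=0$, because $V\ge0$ and $d\lambda/du=0$ at both ends. Hence $\partial_uF<0$ and $u=5$. The zeros of $V(5,\cdot,\cdot)$ are $z=0$, $t\in\{-2,K+2\}$. These give two vertices of the box, and the derivative formulas show that both are sharp.

**Tameness.** Over a cell whose side is a small multiple of $K^{-2}$, the point $(s,t)$ meets at most four squares, and each sheet moves by less than $1/10$. In each such square, fix a point of the cell lying over it and a corner with $\varphi_\nu\ge1/4$ there. Only sheets with $|4\varphi_\nu\ell(\nu)-z_{\nu\bmod2}|<1$ can contribute on the cell. We can list these boundedly many sheets, so $F$ is tame. □

Appendix B simulates any tame function by a box QP without creating spurious KKT points. With Proposition 1, this gives our main result.

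**Theorem 2** *Given a box QP and two distinct regular minima, finding a third KKT point is PPAD-complete.*

### 3.2 SC+SS α-IDS games

In a symmetric game, $g$ is the gradient of
$$\Phi(y)=\tfrac12y^{\mathsf T}Wy-\theta\cdot y.$$
SS players minimize $\Phi$ and SC players maximize it. If no two SC players are adjacent, they are independent adversaries of the SS team, and finding one NE is in CLS [8]. As in [8], we use adversaries to enforce equations.

**Theorem 3** *Given a linear SC+SS game and two regular NE of index $+1$, finding a third NE is PPAD-complete. This holds even if $W$ is a symmetric 0/1 matrix and no two SC players are adjacent.*

**Proof** Membership is Proposition 1. For hardness, take a box QP $Q(z)$ from Theorem 2, scaled to have integer coefficients. Make each variable an SS player.

**Affine copies.** Given a set $J$ of existing SS players, we may add an SS player $k$ and an SC player $c$ adjacent to $J\cup\{k\}$. Set
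$$\theta_c=1+\sum_{j\in J}w_j,\qquad w_k=\theta_c+1.$$
The equation $g_c=0$ gives $k$ its *intended value* $\theta_c-\sum_{j\in J}y_j$, which is interior.

Up to additive constants, this operation negates, copies, adds, and doubles. So it produces any integer multiple $hz_i$ in $O(1+\log|h|)$ steps. Give every original variable at least one copy.

For each monomial $hz_iz_j$ of $Q$, including squares, create two new adjacent SS players with intended values $hz_i$ and $z_j$, up to constants. For a suitable vector $b$ supported on the original variables, the function
$$\hat Q(y)=\sum_{\text{SS edges }kl}y_ky_l+b\cdot y$$
equals $Q(z)$ plus a constant at intended values.

**Setting the parameters.** In reverse order of creation, choose $w_c/2$ larger than $\max\|\nabla\hat Q\|_\infty+\sum_{c'\text{ later}}w_{c'}/2$. For each SS player $k$, put $\theta_k=\sum_{c\sim k}w_c/2-b_k>0$, summing over its SC neighbors. Then
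$$g_k=\partial_k\hat Q+\sum_{c\sim k}(y_c-w_c/2).$$

**NE ⟺ KKT point.** Let $k$ and $c$ be created together. At an NE, $g_c>0$ would force $y_c=w_c$, then $g_k>0$, then $y_k=0$, and finally $g_c<0$. The opposite sign is likewise impossible. So all values are intended.

Each added SS player therefore mixes. The equations $g_k=0$ determine every $y_c\in(0,w_c)$ by back-substitution. The numbers $y_c-w_c/2$ are the Lagrange multipliers of the equations $g_c=0$, so $g_i=\partial_iQ(z)$ for each original variable. Hence NE correspond bijectively to KKT points of $Q$.

Suppose there are $e$ added pairs. Their block of $W$ has the form $\begin{pmatrix}*&B^{\mathsf T}\\B&0\end{pmatrix}$ with $B$ unit triangular, so its determinant is $(-1)^e$. Its Schur complement is the Hessian of $Q$. Negating the SC rows contributes another factor $(-1)^e$. Thus regular minima become regular NE of index $+1$. □

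### 3.3 SC α-IDS games

#### 3.3.1 Symmetric transfers

Here $\Phi$ is a potential, and best-response dynamics find the least and greatest NE in polynomial time. The other equilibria can encode any box QP.

**Lemma 2 (Embedding Lemma)** *From a box QP one can construct in polynomial time a symmetric linear SC game in which "all invest" and "none invests" are strict PSNE. Its other NE are in efficiently computable bijection with the KKT points. Regular minima become regular NE of index $-1$.*

**Proof** We first arrange that the Hessian $H$ has unit diagonal and all entries at most $1$. Scale the QP so that the entries of $H$ are dyadic and at most $1/2$ in absolute value. Every power of $2$ is a sum of one or two rational squares. So the binary expansion gives $1-H_{ii}=\sum_k\lambda_{ik}^2$ with rational $\lambda_{ik}\in(0,1]$.

For each $\lambda_{ik}$, add a variable $v\in[0,w_i+2]$ and the term $\frac12(\lambda_{ik}z_i+v-w_i-1)^2$. At a KKT point this term vanishes and $v$ is interior. So KKT points and regular minima are preserved.

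Write the resulting objective as $Q=\frac12z^{\mathsf T}Hz+b\cdot z$, and let $Z=\sum_i z_i$. Make each variable a player, with
$$W_{ij}=1-H_{ij},\qquad\theta_i=L+b_i.$$
Here $L$ exceeds $\sum_jw_j$ and every $|b_i|+\sum_jW_{ij}w_j$. Add players $c,d$ with range $[0,L]$ and threshold $L$. Join them to each other with weight $2$, and to everyone else with weight $1$. Then
$$g_c=Z+2y_d-L,\qquad g_d=Z+2y_c-L,\qquad g_i=Z+y_c+y_d-L-\partial_iQ.$$

At an NE, $y_c=y_d\in\{0,\ L,\ (L-Z)/2\}$. The first two values force the two extreme profiles, which are strict. The third gives $g_i=-\partial_iQ$, so the remaining conditions say exactly that $z$ is a KKT point. In that case, eliminating $c,d$ shows that $\det(-W_{PP})$ is $-4$ times the determinant of $H$ on the interior variables. □

**Theorem 4** *Given a symmetric linear SC game and four regular NE, finding a fifth NE is PPAD-complete.*

**Proof** Four indices cannot sum to $1$, so Proposition 1 applies. Hardness follows from Theorem 2 and Lemma 2. □

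The third equilibrium is easier, because monotonicity gives an efficient test for which side of the divide a profile lies on.

**Theorem 5** *Given a symmetric linear SC game and two strict PSNE, finding a third NE is CLS-complete.*

**Proof** Finding an exact KKT point of a box QP is CLS-hard [7], so Lemma 2 gives hardness. By Proposition 1 and CLS = PPAD ∩ PLS [6], it remains to prove membership in PLS.

Call the given equilibria $a,b$, with $b\not\le a$. Rescale the variables of $\Phi$ so that all $w_i=1$. Take $\varepsilon$ from Lemma 1, and a grid of step $h=2^{-\mathrm{poly}}$ with $h\max_{ij}W_{ij}<\varepsilon$.

A *move* changes one $y_i$ by $\pm h$, within the box, when $\pm g_i>\varepsilon$. It raises $\Phi$ by more than $\varepsilon h$. A grid point with no move is an $\varepsilon$-solution.

**Coloring the grid.** Obtain $\bar y$ from $y$ by repeatedly setting $y_i=1$ whenever $g_i>\varepsilon$. This takes polynomial time, and $\bar y$ is monotone in $y$. Color $y$ red if $\bar y\ge b$, and blue otherwise. Then $b$ is red and $a$ is blue.

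Every point that has a move has a move preserving its color:

- Upward moves do not change $\bar y$.
- Downward moves keep blue points blue.
- A red point with no upward move has $y=\bar y\ge b$. A downward move at $i$ then has $g_i(b)\le g_i(y)<0$, so $b_i=0$ and the point stays red.

**The local search.** States are pairs of adjacent grid points with different colors. The value of $(y,y')$ is $\Phi(y)+\Phi(y')$. Binary search along a coordinate-by-coordinate path from $a$ to $b$ finds an initial state.

Order a state so that $\Phi(y)\le\Phi(y')$. Since $\Phi$ is affine in each coordinate, strictness gives $y\ne a,b$. If $y$ has no move, Lemma 1 yields a third NE.

Otherwise let $y+d$ be a color-preserving move. We have $y'\ne y+d$ by color, and $y'\ne y-d$ because $\Phi(y-d)<\Phi(y)$. So $y'$ differs from $y$ in another coordinate. Hence $y'+d$ is a grid point, and
$$\Phi(y'+d)>\Phi(y')+\varepsilon h-h^2\max_{ij} W_{ij}>\Phi(y').$$
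One of the pairs $(y+d,y'+d)$ and $(y'+d,y')$ has different colors, and both have larger value. So every local optimum yields a third NE. □

#### 3.3.2 Nearly uniform directed transfers

On the complete graph, all NE can be computed in polynomial time [1]. A few missing edges per player change this.

**Theorem 6** *Given a linear SC game in which "all invest" and "none invests" are strict PSNE, finding a third NE is PPAD-complete. This holds even if all $w_i=1$, $W$ is a 0/1 matrix, and each row of $W$ has at most eight off-diagonal zeros.*

**Proof** Membership is Proposition 1. We reduce from the PPAD-complete problem Pure-Circuit [13]. Its variables take values in $\{0,1,\bot\}$, each is the output of exactly one gate, and the variables of a gate are distinct.

- A NOR gate outputs $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is Boolean, and both copy the input if it is Boolean.

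Let $J_i$ be the set of other players that do not transfer to $i$, and let $Y=\sum_jy_j$. With clipping to $[0,1]$, the equilibrium condition reads
$$y_i=\operatorname{clip}\Bigl(Y-\theta_i-\sum_{j\in J_i}y_j\Bigr).$$

We use $n$ circuit players, in groups of four, and $m=20n$ bulk players. Bulk players have $J_i=\emptyset$ and $\theta_i=m/2$. A group with parameter $\kappa\in\{3/2,2,7/2\}$ has threshold $(m+1)/2-\kappa$, and its set $J_i$ consists of its one or two input groups. Its members share the value
$$\operatorname{clip}\Bigl(\kappa+\beta-4\sum\text{input values}\Bigr),\qquad\beta=Y-\frac{m+1}2.$$

The bulk players share a value $v$. If $v=0$, then $Y\le n$ and all players are at $0$. If $v=1$, then $Y\ge m$ and all players are at $1$. Both profiles are strict PSNE. Otherwise $Y=v+m/2=mv+T$, where $T\in[0,n]$ is the total of the circuit players. Hence
$$|\beta|=\frac{|1/2-T|}{m-1}\le\frac1{10}.$$

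Read fractional values as $\bot$. A group with $\kappa=2$ implements NOR, or NOT if it has one input. Two groups with the same input $x$ and parameters $3/2$ and $7/2$ both negate a Boolean $x$. The first is $0$ whenever $x\ge1/2$, and the second is $1$ whenever $x\le1/2$. Following each with NOT implements PURIFY. So every third NE solves the instance. □

## 4 Discussion

Theorems 2–5 concern exact solutions and use numbers of exponential magnitude. They leave inverse-polynomial accuracy unsettled. We also leave open the tipping problem for symmetric games with only SS players, and whether the hardness in Theorems 4 and 5 persists for 0/1 matrices.

## A Linear α-IDS games: lemmas

### A.1 Proof of Lemma 1

For a fixed partition, minimize $e\ge0$ over the box, subject to:

- $y_i=0$ and $(My+c)_i\ge-e$ for $i\in I$;
- $y_i=w_i$ and $(My+c)_i\le e$ for $i\in N$;
- $|(My+c)_i|\le e$ for $i\in P$.

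The optimum of this linear program has polynomial bit length. So it is zero whenever it is at most a suitable $2^{-\mathrm{poly}}$, and an optimal $y$ is then a solution. If $y$ is regular, the equations on $P$ force those coordinates to be interior. □

### A.2 Proof of Proposition 1

Perturb $c$ by $(\tau,\tau^2,\dots)$, with $\tau=2^{-\mathrm{poly}}$ small enough to remove degeneracy. Each listed solution persists as the unique perturbed solution with its partition.

Now add $z\mathbf 1$ to $c$, for $z\ge0$. This is Lemke's homotopy with bounded variables. Its solutions $(y,z)$ form disjoint polygonal paths and cycles, and adjacent segments are found by pivoting. The only ray has $y=0$ and $z$ large. All other path ends have $z=0$.

The standard orientation [14] is computable by determinants. On a segment with $M_{PP}$ nonsingular, it makes $z$ decrease exactly when $\det M_{PP}>0$. Thus the ray and the listed solutions of index $-1$ are sources, and those of index $+1$ are sinks.

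By hypothesis, the numbers of known sources and known sinks differ. Join them in pairs, and reverse the graph if only sinks remain. End-of-Line with a nonempty, polynomially long list of known sources is in PPAD [12, Section 8]. A new path end is an $\varepsilon$-solution whose partition is not on the list. Lemma 1 turns it into a new solution. □

### A.3 Proof of Proposition 2

Take $d_i=w_i$ to obtain symmetric transfers, and $d_i=1$ otherwise. For small $\tau>0$, set
$$q_{ji}=\tau d_iW_{ij}w_j,\qquad\Delta_i=1-\tau d_i\theta_i.$$
Realize $\Delta_i$ by taking $p_i=1/10$, $\alpha_i=1$ for SC players, $\alpha_i=0$ for SS players, and $R_i=p_i+(1-p_i-\alpha_i)(1-\Delta_i)$.

With $y_j=w_j(1-x_j)$, expanding the product gives
$$\frac{\Delta_i-s_i}{\tau d_i}=g_i(y)+E_i(y),$$
where $E_i$ and its gradient are bounded by $\tau2^{\mathrm{poly}}$. This proves part 1 for a suitable $\tau=2^{-\mathrm{poly}}$.

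At a regular NE, all strict inequalities have margin at least $2^{-\mathrm{poly}}$, and $\|W_{PP}^{-1}\|\le2^{\mathrm{poly}}$. So the contraction mapping theorem gives exactly one solution of the perturbed indifference equations on that face. It satisfies the same strict inequalities, which proves part 2. □

## B Proof of Theorem 2

Membership is Proposition 1. For hardness, rescale the function $F$ of Theorem 1 to $[0,1]^7$, and let $a,b$ be its sharp vertices. By tameness, $\nabla F$ has a Lipschitz constant $\Lambda$ with $1\le\Lambda\le2^{\mathrm{poly}}$.

### B.1 Approximate KKT points suffice

Fix a closed mesh cell and a face of the box. Consider the least violation, on their intersection, of the KKT conditions for that face. This number is defined by a real first-order formula of bounded size, with coefficients of polynomial bit length. By quantifier elimination and root bounds [18], it is either zero or at least $2^{-\mathrm{poly}}$. If it is zero, an algebraic KKT point in the cell is computable in polynomial time.

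So, for some $\varepsilon=2^{-\mathrm{poly}}$, every $\varepsilon$-KKT point shares a cell with an exact one. Choose the mesh and $\varepsilon$ so that all inward derivatives exceed $2\varepsilon$ on the cells containing $a$ and $b$. Then any $\varepsilon$-KKT point other than $a,b$ solves the End-of-Line instance.

### B.2 A smooth circuit

We approximate $F$ by a circuit with affine gates and gates $\rho$. Such circuits compute $S$, squares, and hence products.

For each coordinate let $\xi=2^mx_i$, and define
$$\psi_0(\xi)=S\bigl(2-3\operatorname{dist}(\xi,2\mathbb Z)\bigr),\qquad\psi_1=1-\psi_0.$$
To compute $\psi_0$, use
$$\omega(x)=\tfrac18+2x^2-2\rho(x-\tfrac14)-2\rho(-x-\tfrac14).$$
This equals $|x|$ for $|x|\ge1/4$, and lies in $[0,1/4]$ otherwise. Apply $\xi\leftarrow\omega(\xi-2^j)$ for $j=m-1,\dots,1$. These steps preserve $\psi_0$ and end in $[0,2]$, where $\psi_0(\xi)=S(2-3\xi)+S(3\xi-4)$.

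If $\psi_e(\xi)>0$, then $\xi$ is within $2/3$ of an integer $e+2k$. Start from $r=(\xi-e)/2$. For $j=m,\dots,0$, compute
$$b_j=S\bigl(3(r-2^j)+2\bigr),\qquad r\leftarrow r-2^jb_j.$$
This gives the bits of $k$ exactly. For any other $\xi$, the values $b_j$ still lie in $[0,1]$.

For each parity vector $e\in\{0,1\}^7$, feed these bits into a Boolean circuit, implemented with $xy$ and $1-x$. It outputs $F$ and $\nabla F$ at the corresponding grid point, to accuracy $4^{-m}$. Let $T_e$ be the resulting first-order Taylor polynomial, and put
$$\tilde F(x)=\sum_eT_e(x)\prod_i\psi_{e_i}(2^mx_i).$$

Terms with incorrect bits have weight zero. The weights sum to one and have gradients $O(2^m)$. On the support of its weight, each Taylor polynomial has value error $O(\Lambda4^{-m})$ and gradient error $O(\Lambda2^{-m})$. So a polynomial $m$ gives $\|\nabla\tilde F-\nabla F\|_\infty\le\varepsilon/3$. On the box, all gate values lie in $[1-R,R-1]$ for some $R=2^{\mathrm{poly}}$.

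### B.3 A piecewise linear network

A *network* has gates $z_j=\max(0,\ell_j)$, where $\ell_j$ is affine in the inputs and earlier gates, and an affine output $\ell_{\rm out}$. An *$\eta$-gradient* at $x$ is any result of the chain rule using slopes $\gamma_j\in[0,1]$ at the gates, where $\gamma_j=1$ if $\ell_j>\eta$ and $\gamma_j=0$ if $\ell_j<-\eta$.

On $[0,1]$, define
$$T(x)=2x-4\max(0,x-\tfrac12),\qquad h_0=0,\qquad h_k=(T+h_{k-1}\circ T)/4.$$
The function $x(1-x)$ satisfies the same recursion, so $h_k$ is within $4^{-k}$ of it.

Let $e_k$ be the largest distance between an $\eta$-gradient of $h_k$ and $1-2x$. Such a gradient has the form
$$D\cdot\Bigl(\frac{|1-2x|}2+\frac{e}4\Bigr),\qquad|e|\le e_{k-1},\quad |D|\le2.$$
Moreover, $D=2\operatorname{sign}(1-2x)$ unless $|x-1/2|\le\eta$. Hence $e_k\le e_{k-1}/2+4\eta$, and so $e_k\le2^{-k}+8\eta$.

Replace each gate $\rho(x)$ by $R^2(v-h_k(v))$, where $v=\max(0,x)/R$. On $[-R,R]$, its value and all its $\eta$-gradients are accurate to within $R^2(2^{-k}+10\eta)$. Both $\rho$ and $\rho'$ are Lipschitz there, so induction along the circuit magnifies errors by at most $2^{\mathrm{poly}}$, independently of $k$ and $\eta$.

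Thus a polynomial $k$ and some $\eta=2^{-\mathrm{poly}}$ give a network whose $\eta$-gradients are all within $2\varepsilon/3$ of $\nabla F$.

### B.4 The quadratic program

This step adapts the backpropagation argument of [7]. Suppose the network has $n$ gates. Introduce variables $z_j,z_j'\in[0,R_j]$, where $R_j>1+\max|\ell_j|$ over the ranges of the earlier variables. Put
$$Q=\sum_{j=1}^n\delta^j\bigl[(z_j-\ell_j)^2+(z_j'+\ell_j)^2-\ell_j^2\bigr]+\delta^{n+1}\ell_{\rm out}.$$

In the coordinates $\delta^{j/2}z_j$ and $\delta^{j/2}z_j'$, the Hessian in the gate variables is within $\sqrt\delta\,2^{\mathrm{poly}}$ of $2I$. So it is positive definite for a small $\delta=2^{-\mathrm{poly}}$. For each $x$, there is therefore exactly one gate vector $z(x)$ satisfying the KKT conditions in the gate variables.

At this vector, $z_j'=\max(0,-\ell_j)$. Let $\delta^{n+1}\mu_j$ be the derivative in $z_j$ of all terms after the $j$th. We show by downward induction that $|\mu_j|\le2^{\mathrm{poly}}$, independently of $\delta$.

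Given this bound for $j$, the number $\tau_j=\delta^{n+1-j}\mu_j/2$ has absolute value below $1$. Hence $z_j=\max(0,\ell_j-\tau_j)$. The derivative of the $j$th term in $\ell_j$ is
$$2\delta^j\bigl(\max(0,\ell_j)-\max(0,\ell_j-\tau_j)\bigr)=\delta^{n+1}\gamma_j\mu_j.$$
Here $\gamma_j\in[0,1]$, with $\gamma_j=1$ if $\ell_j>|\tau_j|$ and $\gamma_j=0$ if $\ell_j<-|\tau_j|$. Therefore
$$\mu_i=\frac{\partial\ell_{\rm out}}{\partial z_i}+\sum_{j>i}\gamma_j\mu_j\frac{\partial\ell_j}{\partial z_i}.$$
This completes the induction. It is also exactly the chain rule with slopes $\gamma_j$.

By forward induction, each $\ell_j$ is within $\delta2^{\mathrm{poly}}$ of its exact network value. So, for small $\delta$, the vector $\delta^{-n-1}\nabla_xQ(x,z(x))$ is an $\eta$-gradient.

Finally, add $(\tau,\tau^2,\dots)$ to the linear coefficients of the gate variables. At $x=a$ or $x=b$, and for any fixed partition, the vanishing of the derivative of a gate variable at a bound is a nontrivial affine condition on these coefficients, of polynomial bit length. A small $\tau=2^{-\mathrm{poly}}$ avoids all such conditions. By strong convexity, it also changes $\delta^{-n-1}\nabla_xQ(x,z(x))$ by at most $\varepsilon/3$.

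Thus every KKT point of $Q$ has the form $(x,z(x))$, where $x$ is an $\varepsilon$-KKT point of $F$. The points $(a,z(a))$ and $(b,z(b))$ are regular minima, and convex quadratic programming computes them exactly. Every other KKT point has $x\ne a,b$, so it solves the End-of-Line instance by Section B.1. □
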